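# Existence of Optimal Controls for Age-Structured Systems with Generic Data or Concave State Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of optimal controls for age-structured parabolic systems in which a bounded control, depending on time and age, multiplies the state. The cost is convex in the control and the horizon is arbitrary. For nonlinear models with state constraints, we prove that feasible problems have a solution for a dense $G_\delta$ set of initial data, inflows and constraint levels. This requires a principal part proportional to a fixed symmetric operator, remaining terms of order zero, no delayed return of individuals to their cohort, and a smooth cost that is strongly convex in the control. For linear models without state constraints, we prove existence for all data when the cost is concave in the state. This extends to concave birth laws under monotonicity assumptions, and to feasible constraints at finitely many times when there is a gestation or maturation delay. Examples show that genericity, concavity and the delay cannot be dropped.

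**Keywords.** Age-structured systems, existence of optimal controls, bilinear control, state constraints, Young measures

**AMS subject classifications.** 49J20, 49J27, 49J45, 92D25, 35K90

## 1. Introduction

Harvesting, pest control and vaccination act on a population through rates that depend on time and age. In age-structured models, such as that of Gurtin and MacCamy [19], these controls multiply the state. Necessary optimality conditions for the resulting problems are well developed, see [10, 16, 24]. Bonnans and Gianatti [9] obtained them for abstract parabolic dynamics with state constraints, and applied them to a pregnancy model.

Much less is known about existence. In [9, Section 5] the general question is left open because of the bilinear term, and existence is proved for uniformly Lipschitz controls depending only on time. When the cost is linear in the harvested quantity, one can take this quantity as the unknown and use convexity [2]. For quadratic costs the usual tool is Ekeland's principle, combined with a contraction argument that needs a smallness condition, see [8, 18, 22]. The existence results for age and space structure in [4, 26] are stated under additional assumptions, and [26] relies on compactness of the states. In general this compactness fails. Neighboring cohorts may receive different controls, and the cost need not be weakly lower semicontinuous (Remark 6.1).

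We prove two existence theorems that need neither smallness nor compactness of the states.

Theorem 4.1 allows density-dependent births and deaths, costs that are neither convex nor concave in the state, and state constraints at all times. For generic initial data, inflow and constraint levels, a feasible problem has an optimal control, and minimizing sequences are strongly precompact. The operator and the cost are not perturbed, and no constraint qualification is needed. The cost must be smooth and strongly convex in the control. The operator must be a zero order perturbation of a scalar multiple of a fixed symmetric operator, and the return term of the pregnancy model is excluded.

Theorem 5.1 gives existence for all data when the cost is concave in the state and there are no state constraints. It applies to linear models, including Fokker–Planck equations with controlled drift and the pregnancy dynamics of [9]. It also applies to order-preserving models with a concave birth law and a monotone cost. With a gestation or maturation delay, feasible state constraints at finitely many times may be added. Concavity is necessary, in the sense of Proposition 6.3. To our knowledge both theorems are new, even without diffusion.

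Several ingredients come from earlier work. Generic existence by perturbation goes back to [7, 15], see also [20]. The link between differentiability of a value function and uniqueness of optimal trajectories is classical [11]. We also use convexification by a continuum of agents [3], minimization along characteristics as in the variational maximum principle [25], and weighted estimates in the spirit of [1]. The new point in Theorem 4.1 is that perturbing only the entry state of each cohort removes the oscillations between cohorts. Existence without convexity in the control is known for linear systems with additive controls and linear or concave state costs [23, 13, 5]. Those arguments do not apply to the bilinear renewal equation, for which we prove a rigidity result (Proposition 5.4). Its quadratic case is related to Jacobson's condition [21].

Section 2 states the problem and Section 3 relaxes it. The two theorems are proved in Sections 4 and 5. Section 6 contains the counterexamples, and the Appendix lists the classical results that we use.

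## 2. Optimal control problem

Let $(V,H,V^*)$ be a separable Gelfand triple with $V$ compactly embedded in $H$, and let $U$, $X$ be separable Hilbert spaces. We write $(\cdot,\cdot)$ for scalar products and $\langle\cdot,\cdot\rangle$ for duality products. Unmarked norms are those of $H$, $U$, $X$ or, for functions, of $L^2$.

Let $A,T>0$, $B\ge0$ and $D:=(0,T)\times(0,A)$. A *control* is a measurable map $u:D\to K$, where $K\subset U$ is nonempty, closed, bounded and convex. We set $(\tau y)(t,a):=y(t-B,a-B)$ if $t,a>B$, and $(\tau y)(t,a):=0$ otherwise. The state equation is

$$
\begin{cases}
y_t+y_a+\mathcal A(t,a,u)y+\Psi(t,a,x(t))y=f+d(t,a)\,\tau y,\\
y(0,a)=y_0(a),\qquad y(t,0)=y_1(t)+\Phi(t,x(t)),\\
x(t)=\int_0^A c(t,a)(\tau y)(t,a)\,da .
\end{cases}\tag{1}
$$

It is solved along characteristics, as in [9, Section 3]. Problem $(P)$ consists in minimizing

$$
\int_D\ell(t,a,u,y)\,da\,dt+\int_0^Ah_0(a,y(T,a))\,da+\int_0^Th_1(t,y(t,A))\,dt \tag{2}
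$$

subject to (1) and

$$
\int_0^A(\xi_i(a),y(t,a))\,da\le M_i,\qquad t\in\mathcal T,\quad i=1,\dots,r, \tag{3}
$$

where $\mathcal T\subset[0,T]$ is closed and possibly empty.

All data are Borel maps, in the strong sense for operators. The following assumptions hold throughout.

- **(H1)** $\mathcal A:D\times K\to L(V,V^*)$ is bounded and affine in $u$, and $\langle\mathcal A\varphi,\varphi\rangle\ge\alpha_0\|\varphi\|_V^2-\lambda_0\|\varphi\|^2$ for constants $\alpha_0>0$ and $\lambda_0$. For each $(t,a)$ and $\varphi\in V$, the map $u\mapsto\mathcal A(t,a,u)^*\varphi$ is continuous from the weak topology of $K$ to the norm topology of $V^*$.
- **(H2)** $f\in L^2(D;V^*)$, $y_0\in L^2(0,A;H)$, $y_1\in L^2(0,T;H)$ and $\xi_i\in C([0,A];H)$. The maps $c:D\to L(H,X)$, $d:D\to L(H)$ and $\Psi:D\times X\to L(H)$ are bounded. Both $\Psi$ and $\Phi:(0,T)\times X\to H$ are uniformly Lipschitz in $x$, and $\Phi(\cdot,0)$ is bounded.
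- **(H3)** $\ell$ is convex and lower semicontinuous (l.s.c.) in $u$. The functions $\ell,h_0,h_1$ are $C^1$ in $y\in H$ and uniformly bounded at $y=0$, and their gradients in $y$ have norm at most $C(1+\|y\|)$.

*Remark 2.1.* The continuity condition in (H1) is automatic if $U$ has finite dimension. It also holds for a mortality term $uy$ or a drift term $\operatorname{div}(uy)$ on a smooth bounded domain $\Omega$, when $V=H^1(\Omega)$, $U$ is an $L^2$ space and $K$ is bounded in $L^\infty$. Indeed, $u\varphi$ and $u\cdot\nabla\varphi$ are then weakly continuous in $H$, which embeds compactly in $V^*$.

For $B=0$ and $d=0$, (1) is a Gurtin–MacCamy system with bounded mortality. In the pregnancy model of [9, Section 6], the density of individuals at term is a given function plus a bounded multiple of $\tau y$. Substituting it gives (1), where $B$ is the gestation time and $d\,\tau y$ describes the return of the mothers to their cohort.

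## 3. Relaxed problem

Here we allow each cohort to be split into groups that follow different controls during their whole life.

### 3.1. Cohorts

The *cohort* $s\in S:=(-A,T)$ is the characteristic $t-a=s$. It is present during the interval $I_s=[t_0,t_1]$, where $t_0=\max(s,0)$ and $t_1=\min(s+A,T)$. Along it, all coefficients are evaluated at $(t,t-s)$, and we omit these arguments.

A *plan* is an element of $\mathcal K:=\{v\in L^2(0,1;U):v\in K\text{ a.e.}\}$, which is a compact metrizable space for the weak topology. The cohort $s$ follows the plan $v$ by using the control $v^s(t):=v((t-t_0)/(t_1-t_0))$.

We represent $v$ by the limit of its local averages, and by a fixed element of $K$ where this limit does not exist. Then $v^s(t)$ is Borel in $(t,s,v)$. Since the weak and strong Borel sets of $\mathcal K$ coincide, controls correspond to Borel maps $S\to\mathcal K$, up to null sets.

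Given $b\in H$ and $x\in L^2(0,T;X)$, let $Y=Y[s,v,b,x]$ be the solution in $W(I_s):=L^2(I_s;V)\cap H^1(I_s;V^*)$ of

$$
\dot Y+\mathcal A(v^s)Y+\Psi(x(t))Y=f+d\,Y(t-B),\qquad Y(t_0)=b, \tag{4}
$$

with $Y=0$ before $t_0$. For $B>0$ it is obtained by the method of steps. We put

$$
\begin{aligned}
\Lambda(s,v,b,x)&:=\int_{I_s}\ell(v^s,Y)\,dt+h^s(Y(t_1)),\\
k(t,s,v,b,x)&:=\mathbf 1_{I_s}(t)\,c\,Y(t-B),\\
\Gamma_i(t,s,v,b,x)&:=\mathbf 1_{I_s}(t)\,(\xi_i(t-s),Y(t)),
\end{aligned}
$$

where $h^s=h_1(s+A,\cdot)$ if $s+A<T$, and $h^s=h_0(T-s,\cdot)$ otherwise. The function $m(s):=1+\|f\|_{L^2(I_s;V^*)}$ belongs to $L^2(S)$, and we may assume that it is finite everywhere.

**Lemma 3.1.** *(i) If $Y=Y[s,v,b,x]$ and $Y'=Y[s,v,b',x']$, then*

$$
\|Y\|_{C(I_s;H)}+\|Y\|_{W(I_s)}\le C(m(s)+\|b\|),
$$

$$
\|Y(t)-Y'(t)\|\le C\|b-b'\|+C(m(s)+\|b\|)\int_0^t\|x(t')-x'(t')\|\,dt' .
$$

*(ii) The map $v\mapsto Y$ is continuous from $\mathcal K$ to $C(I_s;H)$, and $\Lambda$ is l.s.c. in $v$.*

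*(iii) For fixed $x$, the functions $\Lambda$, $k$ and $\Gamma_i$ are Borel.*

*Proof.* Point (i) is the usual energy estimate, combined with Grönwall's lemma. For (iii), the Galerkin approximations of $Y(t)$ are Borel in $(t,s,v,b)$ and converge weakly in $H$.

For (ii), let $v_n\to v$ in $\mathcal K$, with solutions $Y_n$, and put $\mathcal A_n:=\mathcal A(v_n^s)$. By the Aubin–Lions lemma, a subsequence converges to some $Z$, weakly in $W(I_s)$ and strongly in $L^2(I_s;H)$.

Fix $\varphi\in V$ and $\chi\in L^\infty(I_s)$. The integral $\int\chi\langle\mathcal A(v^s)Z,\varphi\rangle dt$ is affine and strongly continuous in $v$, hence weakly continuous. Let $\mathsf P_N$ be the orthogonal projection of $V^*$ on the first $N$ vectors of an orthonormal basis of $V^*$ contained in $H$. By (H1) the set $\{\mathcal A(u)^*\varphi:u\in K\}$ is compact for each $t$, so

$$
\varepsilon_N(t):=\sup_{u\in K}\|(I-\mathsf P_N)\mathcal A(u)^*\varphi\|_{V^*}\to0
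$$

pointwise and boundedly. Moreover,

$$
\Big|\int\chi\langle\mathcal A_n(Y_n-Z),\varphi\rangle dt\Big|\le C\|\varepsilon_N\|_{L^2}+C_N\|Y_n-Z\|_{L^2(I_s;H)} .
$$

We can therefore pass to the limit in (4). Thus $Z=Y$, and the whole sequence converges.

The energy inequality for $Z_n:=Y_n-Y$ gives $\frac{d}{dt}\|Z_n\|^2\le C(1+\|Y\|_V^2)$, with $C$ independent of $n$. As $Z_n=0$ up to $t_0$, for each $h>0$ we get

$$
\|Z_n(t)\|^2\le h^{-1}\|Z_n\|^2_{L^2(I_s;H)}+C\int_{I_s\cap[t-h,t]}(1+\|Y\|_V^2)\,dt' .
$$

Hence $Z_n\to0$ uniformly. By (H3), replacing $Y_n$ by $Y$ changes the cost by $o(1)$. Finally, for fixed $Y$, the integral $\int\ell(v^s,Y)dt$ is convex and strongly l.s.c. in $v$, hence weakly l.s.c. $\square$

### 3.2. Mixed strategies

A *strategy* is a Borel family $\pi=(\pi_s)_{s\in S}$ of probability measures on $\mathcal K$. It is *pure* if almost every $\pi_s$ is a Dirac mass. Strategies converge in the sense of Theorem A.1.

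We identify $(y_0,y_1)$ with the function $z\in L^2(S;H)$ equal to $y_0(-s)$ for $s<0$ and to $y_1(s)$ for $s>0$. For $s\le0$ we set $x(s)=0$ and $\Phi(s,\cdot)=0$. Define

$$
\mathbf J(\pi,z,x):=\int_S\int_{\mathcal K}\Lambda\big(s,v,z(s)+\Phi(s,x(s)),x\big)\,\pi_s(dv)\,ds .
$$

Define $\mathbf X(\pi,z,x)(t)$ and $\mathbf G_i(\pi,z,x)(t)$ in the same way from $k$ and $\Gamma_i$. Since $\Gamma_i$ is continuous at $t$ unless $s\in\{t,t-A\}$, the function $\mathbf G_i$ is continuous in $t$.

Lemma 3.1 gives $\|\mathbf X(\pi,z,x)(t)\|\le C(1+\|z\|+\int_0^t\|x(t')\|dt')$. It also gives, on bounded sets of $(z,x)$ and uniformly in $\pi$,

$$
\|\mathbf X(\pi,z,x)(t)-\mathbf X(\pi,z',x')(t)\|\le C\|z-z'\|+C\int_0^t\|x(t')-x'(t')\|\,dt', \tag{5}
$$

$$
|\mathbf J(\pi,z,x)-\mathbf J(\pi,z',x')|+\|\mathbf G(\pi,z,x)-\mathbf G(\pi,z',x')\|_\infty\le C(\|z-z'\|+\|x-x'\|). \tag{6}
$$

By Picard iteration, the equation $x=\mathbf X(\pi,z,x)$ has a unique solution $x^{\pi,z}$, and $\|x^{\pi,z}\|_\infty\le C(1+\|z\|)$. By (5) and Grönwall's lemma, again on bounded sets,

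$$
\|x^{\pi,z}-x\|\le C\|\mathbf X(\pi,z,x)-x\|. \tag{7}
$$

Let $J(\pi,z)$ and $G(\pi,z)$ be the values of $\mathbf J$ and $\mathbf G$ at $x=x^{\pi,z}$. By (5)–(7) they are locally Lipschitz in $z$. The relaxed problem $(R_{z,M})$ is to minimize $J(\pi,z)$ subject to $G_i(\pi,z)\le M_i$ on $\mathcal T$. Its restriction to pure strategies is $(P)$. We denote its value by $\mathcal V(z,M)$, with $\mathcal V=+\infty$ when it is infeasible.

**Proposition 3.2.** *If $\pi^n\to\pi$ and $z_n\to z$ in $L^2$, then $x^{\pi^n,z_n}\to x^{\pi,z}$ in $L^2$, $G(\pi^n,z_n)\to G(\pi,z)$ pointwise, and $\liminf J(\pi^n,z_n)\ge J(\pi,z)$. Consequently, $(R_{z,M})$ has a solution whenever it is feasible, the set of such $(z,M)$ is closed, and $\mathcal V$ is l.s.c.*

*Proof.* Let $x=x^{\pi,z}$. By Lemma 3.1 and Theorem A.1, $\mathbf X(\pi^n,z,x)\to x$ pointwise and boundedly. The first claim follows from (5) and (7). By (6) we may then replace $(z_n,x^{\pi^n,z_n})$ by $(z,x)$ in $\mathbf G$ and $\mathbf J$, and apply Theorem A.1 again. The consequences follow from the compactness of the set of strategies. $\square$

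## 4. Existence for generic data

In this section only, we add two assumptions.

- **(H4)** $d=0$ and $\mathcal A(t,a,u)=\varrho(t,a)\mathcal A_0+\mathcal B(t,a,u)$. Here $\mathcal A_0\in L(V,V^*)$ is symmetric and semicoercive, the scalar $\varrho$ lies between two positive constants, and $\mathcal B:D\times K\to L(H)$ is bounded. For $\Delta=\mathcal B(t,a,u)-\mathcal B(t,a,u')$ and $\varphi\in V$,
$$\|\Delta\varphi\|+\|\Delta^*\varphi\|\le C\|u-u'\|\,\|\varphi\|_V .$$
- **(H5)** $\ell$ is $C^1$ in $(u,y)$. Uniformly in $(t,a)$, its gradient is bounded and Lipschitz on bounded subsets of $K\times H$, and $(\ell_u(u,y)-\ell_u(u',y),u-u')\ge\nu\|u-u'\|^2$ for some $\nu>0$.

The inequality in (H4) is automatic if $U$ has finite dimension. For a distributed mortality $uy$ with $V=H^1(\Omega)$, it holds with $U=L^2(\Omega)$ in space dimension one, and with $U=H^1(\Omega)$ up to dimension four.

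Fix a closed convex cone $H_+\subset H$ with dense linear span, for instance $H$ itself or the nonnegative functions in $L^2(\Omega)$. Let $\mathcal Z$ be either of the complete metric spaces

$$
L^2(0,A;H_+)\times L^2(0,T;H_+),\qquad C([0,A];H_+)\times C([0,T];H_+).
$$

**Theorem 4.1.** *Assume (H1)–(H5). There is a dense $G_\delta$ subset of $\mathcal Z\times\mathbb R^r$ with the following property. If $(y_0,y_1,M)$ belongs to it and $(P)$ is feasible, then $(P)$ has an optimal control, and every minimizing sequence has a subsequence converging in $L^2(D;U)$ to an optimal control.*

The data for which some control satisfies (3) strictly form an open set. Increasing $M$ shows that this set is dense among the feasible data. So the conclusion is also generic among feasible problems.

### 4.1. Uniqueness along a cohort

We first show that an optimal plan is determined by its costate at the entry time.

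**Lemma 4.2.** *Fix $s$, $x$, and an $H$-valued measure $\mathfrak m$ of finite variation on $I_s$. Put*

$$
\mathcal L(v,b):=\Lambda(s,v,b,x)+\int_{I_s}\big(Y[s,v,b,x],d\mathfrak m\big).
$$

*If $v_1,v_2$ minimize $\mathcal L(\cdot,b)$ over $\mathcal K$ and $\mathcal L_b(v_1,b)=\mathcal L_b(v_2,b)$, then $v_1=v_2$.*

*Proof.* We write $v_i$ for $v_i^s$, $Y_i$ for the states, and $\ell_u^i,\ell_y^i,h_y^i$ for the gradients along them. Let $\mathcal B_i:=\mathcal B(v_i)+\Psi(x)$, and let $E_i(t',t)$ be the evolution operator of $\dot Y+(\varrho\mathcal A_0+\mathcal B_i)Y=0$. Define the costates

$$
p_i(t):=E_i(t_1,t)^*h^i_y+\int_t^{t_1}E_i(t',t)^*\ell_y^i\,dt'+\int_{[t,t_1]}E_i(t',t)^*\,d\mathfrak m(t').
$$

Then $\mathcal L_b(v_i,b)=p_i(t_0)$. Each function $E_i(t',\cdot)^*\varphi$ solves the adjoint equation on $[t_0,t']$. By superposition, $p_i$ is bounded in $H$, belongs to $L^2(I_s;V)$, and satisfies, for all $t$ and $\varphi\in V$,

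$$
(p_i(t),\varphi)+\int_t^{t_1}\langle(\varrho\mathcal A_0+\mathcal B_i)\varphi,p_i\rangle\,dt'=\Big(h_y^i+\int_t^{t_1}\ell_y^i\,dt'+\mathfrak m([t,t_1]),\varphi\Big). \tag{8}
$$

Put $\delta v=v_1-v_2$, $\delta Y=Y_1-Y_2$, $\delta p=p_1-p_2$, $\Delta=\mathcal B_1-\mathcal B_2$ and $W=(\delta Y,\delta p)$. By assumption, $W(t_0)=0$.

We vary each plan towards the other on an arbitrary measurable set of times. Duhamel's formula and minimality give, almost everywhere,

$$
(\ell_u^1,\delta v)\le(\Delta Y_1,p_1),\qquad(\ell_u^2,\delta v)\ge(\Delta Y_2,p_2).
$$

Subtracting and using (H5), we obtain

$$
\nu\|\delta v\|^2\le C\|\delta Y\|\,\|\delta v\|+(\delta Y,\Delta^*p_1)+(\Delta Y_2,\delta p).
$$

By (H4), $\|\delta v(t)\|\le Cn(t)\|W(t)\|$, where $n:=1+\sum_i(\|Y_i\|_V+\|p_i\|_V)\in L^2(I_s)$.

The measure $\mathfrak m$ cancels in the difference of the equations (8). Hence, when tested against elements of $V$,

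$$
\begin{aligned}
\delta\dot Y+\varrho\mathcal A_0\,\delta Y&=-\mathcal B_1\delta Y-\Delta Y_2,\\
\delta\dot p-\varrho\mathcal A_0\,\delta p&=\mathcal B_1^*\delta p+\Delta^*p_2-(\ell_y^1-\ell_y^2).
\end{aligned}
$$

The right-hand side $R$ satisfies $\|R(t)\|\le\gamma(t)\|W(t)\|$, with $\gamma:=Cn^2\in L^1(I_s)$. In an orthonormal basis of eigenvectors of $\mathcal A_0$, the system reads $\dot W_j+\varrho\lambda_jW_j=R_j$, where the $\lambda_j$ are real and of either sign.

Take $t_2\in(t_0,t_1]$ with $\int_{t_0}^{t_2}\gamma\le1/2$. For $\lambda>0$ put $W^\lambda(t):=\exp(-\lambda\int_{t_0}^t\varrho)\,W(t)$. We integrate the components with $\lambda_j+\lambda\ge0$ forward from $t_0$, and the others backward from $t_2$. Both propagators are contractions, so

$$
\|W^\lambda(t)\|\le\|W^\lambda(t_2)\|+\int_{t_0}^{t_2}\gamma\,\|W^\lambda\|\,dt',\qquad t_0\le t\le t_2 .
$$

Therefore $\|W(t)\|\le2\exp(-\lambda\int_t^{t_2}\varrho)\,\|W(t_2)\|$. Letting $\lambda\to\infty$ gives $W=0$ on $[t_0,t_2)$, and also at $t_2$ by continuity of the components. After finitely many such steps, $W=0$ on $I_s$. Hence $\delta v=0$. $\square$

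### 4.2. Perturbation of the data

Let $(e_j)_{j\ge1}\subset H_+$ have dense linear span in $H$, with $\sum\|e_j\|<\infty$. The map

$$
\eta:l^2\to H_+,\qquad\eta(w):=\sum_j(1+\tanh w_j)\,e_j,
$$

is Lipschitz and bounded by $2\sum\|e_j\|$.

**Proposition 4.3.** *Let $(R_{z_0,M^0})$ be feasible and let $\varepsilon>0$. There exist $\bar w\in L^2(S;l^2)$ and $\bar M$ with $|\bar M-M^0|<\varepsilon$ such that, for $\bar z=z_0+\eta(\bar w)$, the problem $(R_{\bar z,\bar M})$ is feasible and all its solutions are pure.*

*Proof.* *Step 1: penalization.* The function $(w,M)\mapsto\mathcal V(z_0+\eta(w),M)$ is l.s.c. and bounded below on $L^2(S;l^2)\times\mathbb R^r$.

We check that it is finite at some point with $|M-M^0|<\varepsilon$. If the first $N$ coordinates of $w$ equal $-N$ and the others vanish, then $\eta(w)\to0$ as $N\to\infty$. Since $G$ is continuous in $z$, a strategy that is feasible for $(z_0,M^0)$ remains feasible for $z_0+\eta(w)$, with $N$ large, after a small increase of $M^0$.

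Theorem A.3 now gives $(\bar w,\bar M)$ with $|\bar M-M^0|<\varepsilon$ and a finite value $\bar{\mathcal V}$, such that for all $(w,M)$

$$
\mathcal V(z_0+\eta(w),M)+\int_S\omega(s,w(s))\,ds+C\big(|M-\bar M|+|M-\bar M|^2\big)\ge\bar{\mathcal V}. \tag{9}
$$

Here $\omega(s,w):=C\|w-\bar w(s)\|^2-(\zeta(s),w-\bar w(s))$ for some $\zeta\in L^2(S;l^2)$.

Let $\bar\pi$ be any solution of $(R_{\bar z,\bar M})$, and put $\bar x:=x^{\bar\pi,\bar z}$. For $g\in C([0,T])^r$, let $e(g)$ be the largest of $0$ and the numbers $g_i(t)-\bar M_i$, $t\in\mathcal T$. Every strategy $\pi$ is feasible for $z=z_0+\eta(w)$ and $M_i=\bar M_i+e(G(\pi,z))$. Since $e(G(\pi,z))$ is bounded uniformly in $(\pi,w)$, (9) yields

$$
J(\pi,z)+\int_S\omega(s,w(s))\,ds+Ce(G(\pi,z))\ge\bar{\mathcal V}.
$$

We now freeze $x$ at $\bar x$. In $\mathbb R\times L^2(0,T;X)\times C([0,T])^r$, define

$$
\Theta(\pi,w):=\Big(\mathbf J(\pi,z,\bar x)+\int_S\omega(s,w(s))\,ds,\ \mathbf X(\pi,z,\bar x),\ \mathbf G(\pi,z,\bar x)\Big),
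$$

and put $\Xi(\alpha,x,g):=\alpha+C\|x-\bar x\|+Ce(g)$. By (6) and (7), for $C$ large enough,

$$
\Xi(\Theta(\pi,w))\ge\bar{\mathcal V}=\Xi(\Theta(\bar\pi,\bar w))\qquad\text{for all }(\pi,w). \tag{10}
$$

*Step 2: the closure of the range of $\Theta$ is convex.* Take two pairs $(\pi^1,w^1)$ and $(\pi^2,w^2)$. Divide $S$ into $2n$ equal intervals and use the two pairs alternately.

For fixed $t$, each component of $\Theta$ is an integral over $S$ whose integrand at $s$ involves the pair only through $(\pi_s,w(s))$. It therefore converges to the mean of its two values as $n\to\infty$. The second component converges in $L^2$ by dominated convergence.

The third components are equicontinuous. Indeed, if $g^1,g^2$ are the two integrands, the increments between $t$ and $t'$ are at most $\sum_j\int_S|g^j(t,s)-g^j(t',s)|\,ds$, which tends to zero as $t'\to t$. So these components converge uniformly. The closure of the range thus contains the midpoint of any two of its points, and is convex.

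*Step 3: decomposition over cohorts.* The function $\Xi$ is convex and continuous. By (10) and the Moreau–Rockafellar theorem, it has a subgradient $(1,\psi,\mu)$ which, as a linear form, is minimal on the range of $\Theta$ at $\Theta(\bar\pi,\bar w)$. Here $\psi\in L^2(0,T;X)$ and $\mu$ is a vector of measures on $[0,T]$. By Fubini's theorem, $(\bar\pi,\bar w)$ minimizes

$$
\int_S\int_{\mathcal K}\big[\mathcal L^s(v,b(s,w(s)))+\omega(s,w(s))\big]\,\pi_s(dv)\,ds, \tag{11}
$$

where $b(s,w):=z_0(s)+\eta(w)+\Phi(s,\bar x(s))$ and

$$
\mathcal L^s(v,b):=\Lambda(s,v,b,\bar x)+\int_0^T(\psi(t),k(t,s,v,b,\bar x))\,dt+\sum_i\int_{[0,T]}\Gamma_i(t,s,v,b,\bar x)\,d\mu_i(t).
$$

This function has the form considered in Lemma 4.2.

Consider the Borel set of triples $(s,v,w)\in S\times\mathcal K\times l^2$ such that

$$
\mathcal L^s(v,b(s,w))+\omega(s,w)<\int_{\mathcal K}\mathcal L^s(v',b(s,\bar w(s)))\,\bar\pi_s(dv').
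$$

Its projection on $S$ is negligible. Otherwise Theorem A.4 would give a selection $(v(s),w(s))$, with $w$ bounded on a set of positive measure, and using it on that set would decrease (11). Hence, for a.e. $s$ and $\bar\pi_s$-a.e. $v$, the pair $(v,\bar w(s))$ minimizes the left-hand side over $\mathcal K\times l^2$.

*Step 4: purity.* Fix such an $s$ and put $\bar b=b(s,\bar w(s))$. All these plans $v$ minimize $\mathcal L^s(\cdot,\bar b)$. Differentiation in $w_j$ gives

$$
(\mathcal L^s_b(v,\bar b),e_j)=\zeta_j(s)\cosh^2\bar w_j(s),\qquad j\ge1 .
$$

The right-hand side does not depend on $v$, and the $e_j$ span a dense subspace. By Lemma 4.2 all these plans coincide, so $\bar\pi_s$ is a Dirac mass. $\square$

### 4.3. Proof of Theorem 4.1

Let $\iota$ be a compact injective linear operator on $L^2(0,1;U)$, and put

$$
\operatorname{var}(\pi):=\int_S\Big[\int_{\mathcal K}\|\iota v\|^2\,\pi_s(dv)-\Big\|\int_{\mathcal K}\iota v\,\pi_s(dv)\Big\|^2\Big]ds .
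$$

This quantity is nonnegative and vanishes exactly on pure strategies. It is upper semicontinuous, because along a convergent sequence the first term converges and the barycenters converge weakly in $L^2$.

Let $\mathcal O_n$ be the interior, in $\mathcal Z\times\mathbb R^r$, of the set of data for which every relaxed solution (if any) satisfies $\operatorname{var}(\pi)<1/n$. We show that $\mathcal O_n$ meets every open neighborhood $O$ of a given point $(z_0,M^0)$.

If $(R_{z_0,M^0})$ is infeasible, this point lies in $\mathcal O_n$ by Proposition 3.2. Otherwise, choose $\sum\|e_j\|$ and $\varepsilon$ so small that $(z_0+\eta(w),M)\in O$ whenever $w:\bar S\to l^2$ is continuous and $|M-M^0|<\varepsilon$. Take $\bar w,\bar z,\bar M$ from Proposition 4.3, and a solution $\bar\pi$ of $(R_{\bar z,\bar M})$.

Choose continuous functions $w^j\to\bar w$ in $L^2$, and put $z_j=z_0+\eta(w^j)$. Since $G(\bar\pi,z_j)\to G(\bar\pi,\bar z)$ uniformly, there are $M^j\to\bar M$ such that $\bar\pi$ satisfies the constraints strictly for $(z_j,M^j)$. For large $j$ these points belong to $O$.

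Suppose that infinitely many of them lie outside $\mathcal O_n$. Within distance $1/j$ of each such point, we find data $(z_j',\hat M^j)$ for which $\bar\pi$ is still feasible and some solution $\pi^j$ has $\operatorname{var}(\pi^j)\ge1/n$. We have

$$
J(\pi^j,z_j')\le J(\bar\pi,z_j')\to\mathcal V(\bar z,\bar M).
$$

By Proposition 3.2, a limit point $\pi$ of $(\pi^j)$ solves $(R_{\bar z,\bar M})$. But $\operatorname{var}(\pi)\ge1/n$, which contradicts Proposition 4.3. So $\mathcal O_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$ set. For data in this set, if $(P)$ is feasible then relaxed solutions exist and are pure. They are thus optimal controls.

Finally, let $(u_n)$ be a minimizing sequence, with plans $v_n(s)$. A subsequence converges, as a sequence of strategies, to a relaxed solution. This solution is a control $u$, with plans $v(s)$ and state $y$. Testing with the distance to $v(s)$ and extracting again, we get $v_n(s)\to v(s)$ for a.e. $s$. Thus $u_n\rightharpoonup u$ in $L^2(D;U)$.

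By Proposition 3.2 and Lemma 3.1, along a further subsequence the states converge in $C(I_s;H)$ for a.e. $s$, with a bound in $L^2(S)$. Since the costs converge, $\int_D\ell(u_n,y)\to\int_D\ell(u,y)$. Then (H5) gives

$$
\frac\nu2\|u_n-u\|^2\le\int_D\big[\ell(u_n,y)-\ell(u,y)-(\ell_u(u,y),u_n-u)\big]\,da\,dt\to0 .\qquad\square
$$

## 5. Existence for concave state costs

We now fix the data and omit $z$ from the notation. We replace (H4) and (H5) by the following assumption.

- **(H6)** $\Psi=0$, $X=H$, and $\Phi$ is Gâteaux differentiable in $x$. There is a closed convex cone $P\subset H$, with dual cone $P^*:=\{q:(q,\varphi)\ge0\text{ for all }\varphi\in P\}$, such that:
  - (a) $c$, $d$, $\Phi_x$ and the evolution operators of $\dot Y+\mathcal A(v^s)Y=0$ map $P$ into $P$;
  - (b) $\Phi(t,x)+\Phi_x(t,x)(x'-x)-\Phi(t,x')\in P$ for all $t,x,x'$;
  - (c) $\ell,h_0,h_1$ are concave in $y$, and their gradients in $y$ and the vectors $\xi_i(a)$ belong to $P^*$.

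**Theorem 5.1.** *Assume (H1)–(H3) and (H6).*

*(i) If $\mathcal T=\emptyset$, then $(P)$ has an optimal control. More precisely, if $\pi$ solves the relaxed problem, every Borel selection $v(s)\in\operatorname{supp}\pi_s$ is an optimal control.*

*(ii) Let $\mathcal T$ be finite. Assume that $B>0$, or that for some $\delta>0$ we have $c(t,a)=0$ whenever $a<\delta$. Then $(P)$ has an optimal control whenever it is feasible.*

*Remark 5.2.* For $P=\{0\}$, conditions (a)–(c) only say that $\Phi$ is affine and the cost is concave in $y$. This covers linear harvesting models with $\ell=\frac\nu2\|u\|^2-\int_\Omega uy$, for every $\nu\ge0$ and every horizon.

The cone of nonnegative functions covers positivity-preserving models with a Beverton–Holt birth law, extended linearly to negative values. The cost must then be concave and nondecreasing in the population, as in pest control with a linear damage cost.

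### 5.1. Linearization

Since $\Psi=0$, the functions $k$ and $\Lambda$ depend on $x$ only through $b=z(s)+\Phi(s,x(s))$. We write them as $k(t,s,v,x(s))$ and $\Lambda(s,v,x(s))$. The solution of (4) is affine in $b$. Its linear part $E^{s,v}(t)$ preserves $P$, by (H6)(a) and iteration of Duhamel's formula.

Fix a strategy $\pi$ and put $\bar x=x^\pi$. Let $\bar k(t,s,v)$ and $\bar\Lambda(s,v)$ be the values of $k$ and $\Lambda$ at $\bar x(s)$. Let $L(t,s,v)$ and $q(s,v)$ be their derivatives there. Thus

$$
L(t,s,v)=\mathbf 1_{I_s}(t)\,c\,E^{s,v}(t-B)\,\Phi_x(s,\bar x(s)).
$$

With $\bar m(s):=m(s)+\|z(s)\|$, we have $\|L\|\le C$, $\|\bar k\|+\|q\|\le C\bar m$ and $|\bar\Lambda|\le C\bar m^2$. By (H6), $LP\subset P$, $q\in P^*$, and for all $x\in H$

$$
\bar k+L(x-\bar x(s))-k(t,s,v,x)\in P,\qquad\Lambda(s,v,x)\le\bar\Lambda+(q,x-\bar x(s)). \tag{12}
$$

For a family $\rho$ of signed measures, we abbreviate $\int_S\int_{\mathcal K}F\,\rho_s(dv)ds$ by $\iint F\,d\rho$, and put $(\mathsf L_\rho w)(t):=\iint L(t,s,v)w(s)\,d\rho$. The operator $\mathsf R:=(I-\mathsf L_\pi)^{-1}$ is the identity plus a Volterra operator with bounded kernel.

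Let $\tilde k:=\mathsf R\bar k$ and $\tilde L:=\mathsf RL$, where $\mathsf R$ acts on the variable $t$. With $\bar q(t):=\int q(t,v)\pi_t(dv)$, put

$$
\tilde\Lambda(s,v):=\bar\Lambda(s,v)+\int_S(\bar q(t),\tilde k(t,s,v))\,dt,\qquad
\tilde q(s,v):=q(s,v)+\int_S\tilde L(t,s,v)^*\bar q(t)\,dt .
$$

**Lemma 5.3.** *Let $\pi'$ be a strategy, let $\rho=\pi'-\pi$, and let $w$ solve*

$$
w(t)=\iint\big[\tilde k(t,s,v)+\tilde L(t,s,v)w(s)\big]\,d\rho . \tag{13}
$$

*Then*

$$
J(\pi')-J(\pi)\le\iint\big[\tilde\Lambda(s,v)+(\tilde q(s,v),w(s))\big]\,d\rho . \tag{14}
$$

*The same holds for each $G_i(\cdot)(t)$, with $\Gamma_i(t,\cdot)$ in place of $\Lambda$.*

*Proof.* Applying $I-\mathsf L_\pi$ to (13) gives $w=\mathsf L_{\pi'}w+\iint\bar k\,d\rho$. Let $x'=x^{\pi'}$ and $e=\bar x+w-x'$. Then

$$
e-\mathsf L_{\pi'}e=\iint\big[\bar k+L(x'(s)-\bar x(s))-k(\cdot,s,v,x'(s))\big]\,d\pi' .
$$

The right-hand side takes values in $P$ by (12). By the Neumann series, so does $e$. Since $q\in P^*$, (12) gives

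$$
J(\pi')\le\iint[\bar\Lambda+(q,w)]\,d\pi'=J(\pi)+\int_S(\bar q,w)\,dt+\iint[\bar\Lambda+(q,w)]\,d\rho .
$$

Inserting (13) in the middle term gives (14). The function $\Gamma_i(t,\cdot)$ is affine in $b$, with gradient in $P^*$, so the same argument applies to it. $\square$

### 5.2. Rigidity for Volterra equations

A function of finitely many variables that is affine in each of them, and has an interior local minimum, is constant. The next result is a continuous version of this fact.

**Proposition 5.4.** *Let $\alpha,m_1\in L^1(S)$ and $\beta\in L^1(S;H)$. For $s<t$, let $g(t,s)\in H$ and $Q(t,s)\in L(H)$ be Borel, with $\|g(t,s)\|\le m_1(s)$ and $\|Q\|\le C$. Assume that, for a.e. $s$,*

$$
g(t,s)\to0\quad\text{and}\quad Q(t,s)\varphi\to0\ \text{ for all }\varphi\in H,\qquad\text{as }t\downarrow s. \tag{15}
$$

*For $\theta\in L^\infty(S)$, define $w$ and $F(\theta)$ by*

$$
w(t)=\int_{-A}^t\theta(s)[g(t,s)+Q(t,s)w(s)]\,ds,\qquad F(\theta)=\int_S\theta(s)[\alpha(s)+(\beta(s),w(s))]\,ds .
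$$

*If $F\ge0$ in a neighborhood of $0$ in $L^\infty(S)$, then $F$ vanishes identically.*

*Proof.* On the simplices $\Sigma_n:=\{s_1<\dots<s_n\}\subset S^n$, put

$$
g_2:=g(s_2,s_1),\qquad g_{n+1}:=Q(s_{n+1},s_n)g_n,\qquad\kappa_1:=\alpha,\qquad\kappa_n:=(\beta(s_n),g_n)\quad(n\ge2).
$$

Then $\|\kappa_n\|_{L^1}\le C^n/(n-2)!$ for $n\ge2$, and iteration gives

$$
F=\sum_{n\ge1}F_n,\qquad F_n(\theta):=\int_{\Sigma_n}\kappa_n\,\theta(s_1)\cdots\theta(s_n)\,ds_1\cdots ds_n .
$$

Suppose that some $\kappa_n$ is nonzero in $L^1$, and take the least such $n$. Dividing $F(\varepsilon\theta)\ge0$ by $\varepsilon^n$ and letting $\varepsilon\downarrow0$ shows that $F_n\ge0$ on $L^\infty(S)$.

Choose $N$ so large that, with $E:=\{|\alpha|+\|\beta\|+m_1\le N\}$, the function $\kappa:=\kappa_n\mathbf 1_{E^n\cap\Sigma_n}$ is nonzero. We extend it by zero to $\mathbb R^n$. For $\sigma\in\Sigma_n$, signs $\epsilon_j=\pm1$ and $h>0$, put

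$$
\theta_h:=h^{-1}\mathbf 1_E\sum_{j=1}^n\epsilon_j\mathbf 1_{(\sigma_j,\sigma_j+h)} .
$$

When $h$ is smaller than the gaps between the $\sigma_j$,

$$
0\le F_n(\theta_h)=\sum_{j_1\le\dots\le j_n}\epsilon_{j_1}\cdots\epsilon_{j_n}\,a_h(\sigma_{j_1},\dots,\sigma_{j_n}), \tag{16}
$$

where $a_h(\sigma')$ is the mean of $\kappa$ over the cube $\sigma'+(0,h)^n$. The only term without a repeated index involves $a_h(\sigma)$. It tends to $\kappa(\sigma)$ for a.e. $\sigma$, by Lebesgue's differentiation theorem.

Consider any other term, and let $i$ be the first position with $j_i=j_{i+1}$. On $\Sigma_i$ define

$$
r_h(s_1,\dots,s_i):=\mathbf 1_E(s_1)\,\frac1h\int_{S\cap(s_i,s_i+h)}\|g_{i+1}(s_1,\dots,s_i,t)\|\,dt,
$$

and extend it by zero. By (15), $r_h\to0$ almost everywhere and boundedly, hence in $L^1$.

Since $|\kappa|\le C\mathbf 1_E(s_1)\|g_{i+1}\|$, the term is bounded by $C$ times the mean of $r_h$ over $(\sigma_{j_1},\dots,\sigma_{j_i})+(0,h)^i$. The indices $j_1,\dots,j_i$ are distinct. So by Fubini's theorem, the integral of this mean over $\sigma\in\Sigma_n$ is at most $C\|r_h\|_{L^1}$.

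Along some sequence $h\to0$, all terms with a repeated index therefore tend to zero for a.e. $\sigma$. Then (16) gives $\epsilon_1\cdots\epsilon_n\kappa(\sigma)\ge0$ for every choice of signs. Thus $\kappa=0$ a.e., a contradiction. $\square$

### 5.3. Proof of Theorem 5.1

In both cases the relaxed problem has a solution $\pi$, by Proposition 3.2.

(i) We claim that every strategy $\pi'$ with $\pi'\le N\pi$, for some constant $N\ge1$, is also optimal. Put $\rho=\pi'-\pi$. Let $\alpha,\beta,g,Q$ be the integrals of $\tilde\Lambda,\tilde q,\tilde k,\tilde L$ with respect to $\rho_s(dv)$. They satisfy the bounds in Proposition 5.4.

We check (15). For fixed $s$, the differences $\tilde k-\bar k$ and $\tilde L-L$ are $O(t-s)$, uniformly in $v$. So it suffices to consider $\bar k$ and $L$. If $s<0$ or $B>0$, both vanish for $t$ near $s$. Otherwise, let $b$ be the entry state of the cohort, which does not depend on the plan. Since $\rho_s$ has total mass zero,

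$$
\int\bar k(t,s,v)\,\rho_s(dv)=c(t,t-s)\int\big(Y[s,v,b,\bar x](t)-b\big)\,\rho_s(dv).
$$

This tends to zero as $t\downarrow s$, by dominated convergence. The same argument applies to $L\varphi$, because $E^{s,v}(t)$ tends strongly to the identity for every $v$.

If $\|\theta\|_\infty\le1/N$, then $\pi+\theta\rho$ is a strategy. Lemma 5.3 gives

$$
0\le J(\pi+\theta\rho)-J(\pi)\le F(\theta).
$$

By Proposition 5.4, $F\equiv0$. Lemma 5.3 with $\theta\equiv1$ then gives $J(\pi')\le J(\pi)$, which proves the claim.

Now let $v(s)\in\operatorname{supp}\pi_s$ be a Borel selection, which exists by Theorem A.4. The ball of center $v(s)$ and radius $1/n$ has positive $\pi_s$-mass. Choose $N_n\ge1$ such that this mass is at least $1/N_n$, except for $s$ in a set of measure less than $2^{-n}$.

Let $\pi^n_s$ be $\pi_s$ conditioned on the ball outside this set, and let $\pi^n_s=\pi_s$ on it. Then $\pi^n\le N_n\pi$, so $\pi^n$ is optimal. Moreover, $\pi^n$ converges to the pure strategy $v(\cdot)$, which is optimal by Proposition 3.2.

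(ii) Take $\delta=B$ if $B>0$. The kernels $\bar k$ and $L$ vanish for $t-s<\delta$, and hence so do $\tilde k$ and $\tilde L$.

Let $E\subset S$ be an interval of length less than $\delta$, and let $\pi'=\pi$ outside $E$. Then (13) gives $w=0$ on $E$, and (14) reduces to

$$
J(\pi')-J(\pi)\le\int_E\int_{\mathcal K}\tilde\Lambda(s,v)\,(\pi'_s-\pi_s)(dv)\,ds .
$$

Similar inequalities hold for the finitely many constraints, and none of the integrands depends on $\pi'$. By Theorem A.2, we can choose $\pi'$ pure on $E$ so that all the right-hand sides vanish. Then $\pi'$ is again a relaxed solution. Repeating this on a finite partition of $S$, with a new linearization at each step, gives a pure solution. $\square$

## 6. Problems without solution

This section shows that the main restrictions in the two theorems are needed. We take $B=0$ and $f=d=\Psi=0$.

The first two examples share the following setting. All spaces are $\mathbb R$, $K=[0,1]$, $T=3$, $A=10$, and

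$$
y_t+y_a+\chi(a)uy=0,\qquad\chi:=\mathbf 1_{(4,5)},\qquad y_0=\varepsilon\mathbf 1_{(3,4)}\ \text{ on }(0,6),
$$

with $\varepsilon>0$. Only the cohorts of initial age $4-\sigma$, $\sigma\in(0,1)$, are affected by the control. The cohort $\sigma$ crosses the ages $(4,5)$ during the times $(\sigma,\sigma+1)$. Its size is thereby multiplied by $e^{-\zeta(\sigma)}$, where $\zeta(\sigma)\in[0,1]$ is the mean of $u$ along the crossing. Let

$$
J_0(u):=\int_D\Big[\frac12(u-u_d)^2+\frac3\varepsilon\chi uy\Big]da\,dt,\qquad u_d:=\frac72-\frac3e>1 .
$$

By Jensen's inequality, a crossing costs at least $\frac12(\zeta-u_d)^2+3(1-e^{-\zeta})$, with equality only for constant $u$. This function is strictly concave on $[0,1]$ and takes equal values at $0$ and $1$.

The minimizers of $J_0$ are therefore the controls $u^\theta$, for measurable $\theta:(0,1)\to\{0,1\}$, which equal $\theta(\sigma)$ on the crossing of the cohort $\sigma$ and $1$ elsewhere. Let $\theta_n$ be $1$ on the first half of each interval $(j/n,(j+1)/n)$, and $0$ on the second half.

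*Remark 6.1.* The weak limit of $u^{\theta_n}$ equals $1/2$ on the crossings, so it does not minimize $J_0$. Hence $J_0$ is not weakly l.s.c., although (H1)–(H6) all hold.

### 6.1. A bound on the total population

The first example satisfies (H1)–(H6) and the delay condition. So exceptional data do occur in Theorem 4.1, and Theorem 5.1(ii) fails for $\mathcal T=[0,T]$.

**Proposition 6.2.** *Let $\varepsilon=1$, $y_0=\mathbf 1_{(3,4)}$ and $c=\Phi=0$. There is a continuous $y_1\ge0$ such that the problem of minimizing $J_0(u)-\int_Dy$, subject to $\int_0^Ay(t,a)\,da\le1$ for all $t$, is feasible and has no solution.*

*Proof.* Let $\Delta(t):=1-e^{-\min(t^+,1)}$ and $y_1(t):=\frac12\int_0^1\Delta'(t-\sigma)\,d\sigma$. Nobody reaches the age $A$, so under $u^\theta$ the total population is

$$
1-\int_0^1\Big(\theta(\sigma)-\frac12\Big)\Delta(t-\sigma)\,d\sigma .
$$

For $\theta=\theta_n$ the integral is nonnegative, because $\Delta$ is nondecreasing, and it tends to zero uniformly. Every feasible control costs at least $\min J_0-3$, and the controls $u^{\theta_n}$ show that this is the infimum.

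A solution would be a control $u^\theta$ with total population identically $1$. Then $\int_0^t(\theta(\sigma)-\frac12)(1-e^{\sigma-t})\,d\sigma=0$ for $t\in(0,1)$. Applying $\partial_t^2+\partial_t$ gives $\theta=1/2$ a.e., which is impossible. $\square$

### 6.2. Necessity of concavity

**Proposition 6.3.** *Let $\phi,g\in C^1(\mathbb R)$, with $\phi'$ bounded and $g'$ of at most linear growth, and assume that $g\circ\phi$ is not concave. Take $c=\mathbf 1_{(5,6)\cup(9,10)}$ and the birth law $y(t,0)=\phi(x(t))$. There exist $y_0$ and $\gamma>0$ such that*

$$
\int_D\Big[\frac12(u-u_d)^2+\gamma\chi uy\Big]da\,dt+\int_0^3g(y(3,a))\,da \tag{17}
$$

*has no minimizer. If $g\circ\phi$ is not concave on $(0,\infty)$, one can take $y_0\ge0$.*

*Proof.* Put $\psi=g\circ\phi$. On some compact interval, $\psi$ lies strictly below its chord at some point. For small $\eta>0$, the function $\psi(x)-\text{chord}(x)-\eta x^2$ then has an interior minimizer $x_*$. Hence, with $\lambda=\psi'(x_*)$ and $\varepsilon$ small,

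$$
\psi_*(x):=\psi(x)-\psi(x_*)-\lambda(x-x_*)>0\qquad\text{for }0<|x-x_*|\le\varepsilon .
$$

Reducing $\varepsilon$, we have $\gamma:=\lambda+3/\varepsilon>0$. Let $\bar e:=(1+e^{-1})/2$ and

$$
y_0:=\varepsilon\mathbf 1_{(3,4)}+x_*\mathbf 1_{(6,10)}-\varepsilon\bar e\,\mathbf 1_{(7,8)} .
$$

This function is nonnegative if $x_*>0$ and $\varepsilon$ is small. Integration along characteristics gives

$$
x(t)=x_*+\varepsilon\int_0^1\mathbf 1_{(\sigma+1,\sigma+2)}(t)\,\big(e^{-\zeta(\sigma)}-\bar e\big)\,d\sigma,
$$

so $|x(t)-x_*|\le\varepsilon$. Moreover, $y(3,a)=\phi(x(3-a))$ for $a<3$, and $\int_D\chi uy=\varepsilon\int_0^1(1-e^{-\zeta})\,d\sigma$. Up to a constant, (17) therefore equals

$$
J_0(u)+\int_0^3\psi_*(x(t))\,dt .
$$

The controls $u^{\theta_n}$ show that the infimum of this expression is $\min J_0$. A minimizer would be a control $u^\theta$ with $x\equiv x_*$. Differentiating $x$ on $(1,2)$ gives $e^{-\theta}=\bar e$ a.e., which is impossible. $\square$

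*Remark 6.4.* With $\phi(x)=x$, every nonconcave $g$ gives a linear model without optimal control. This includes the tracking cost $g(y)=(y-y_d)^2$.

Now let $\phi$ be nondecreasing. With $g(y)=y$, the example satisfies (H6)(a) and (c) for $P=\mathbb R_+$. With $g(y)=-y$ it satisfies them for $P=\mathbb R_-$, after $\gamma\chi uy$ is replaced by $-\gamma\mathbf 1_{(5,6)}(a)y$, which changes (17) by a constant.

Together with Theorem 5.1(i), this gives an exact criterion for scalar models with birth law $\phi$, with $\Psi=0$ and $c,d\ge0$, and without state constraints. All problems whose cost is concave and nondecreasing in $y$ have a solution if and only if $\phi$ is concave. All problems whose cost is concave and nonincreasing in $y$ have a solution if and only if $\phi$ is convex.

### 6.3. The role of the delay

**Proposition 6.5.** *Without the delay condition, Theorem 5.1(ii) fails even for linear dynamics and a single constraint at the final time.*

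*Proof.* Let $V=H=\mathbb R^3$, $K=[-1,1]$, $A=T=2$ and $y_0=0$. The components $y^{(1)}$ and $y^{(3)}$ are constant along characteristics, and

$$
y^{(2)}_t+y^{(2)}_a=\mathbf 1_{\{a<1\}}uy^{(1)},\qquad y(t,0)=\Big(\mathbf 1_{(0,1)}(t),\ 0,\ \int_0^2y^{(2)}(t,a)\,da\Big).
$$

We minimize

$$
J=-\int_0^1\!\!\int_0^1(uy^{(3)})(s+a,a)\,da\,ds-\int_0^2\big[4y^{(2)}(2,a)^2+y^{(2)}(2,a)\big]da
$$

subject to $Z:=\int_0^2y^{(2)}(2,a)\,da\le0$. Assumptions (H1)–(H3) and (H6) hold with $P=\{0\}$.

For $s,t\in(0,1)$, put

$$
\zeta(s):=\int_0^1u(s+a,a)\,da,\qquad b(t):=\int_0^t\int_0^{t-s}u(s+a,a)\,da\,ds .
$$

Then $Z=\int_0^1\zeta$ and $J=-\int_0^1\zeta b-4\int_0^1\zeta^2-Z$. Let $\theta(s)\in\{-1,1\}$ be a sign of $\zeta(s)$, let $\Theta(t):=\int_0^t\theta$, and set

$$
\epsilon:=\int_0^1(1-|\zeta|)\,ds=\int_0^1\!\!\int_0^1|u(s+a,a)-\theta(s)|\,da\,ds .
$$

We have $\|\zeta-\theta\|_{L^1}=\epsilon$ and $|b(t)-\int_0^t\Theta|\le\epsilon$. Integration by parts gives

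$$
-\int_0^1\zeta b\ge\int_0^1\Theta^2-\Theta(1)\int_0^1\Theta-2\epsilon\ge\int_0^1\Theta^2-|Z|-3\epsilon .
$$

Since $-4\int_0^1\zeta^2\ge-4+4\epsilon$, every feasible control satisfies $J\ge-4+\int_0^1\Theta^2>-4$. The controls with $u(s+a,a)=2\theta_n(s)-1$ for $s\in(0,1)$ have $Z=0$, and their costs tend to $-4$. So the infimum is not attained. $\square$

## Appendix A. Classical results

Below, $S$ is a bounded interval, $\mathcal K$ is a compact metric space, and strategies are as in Section 3.2. An *integrand* is a Borel function $F$ on $S\times\mathcal K$ whose modulus is bounded by an integrable function of $s$. We say that $\pi^n\to\pi$ if $\iint F\,d\pi^n\to\iint F\,d\pi$ for every real integrand that is continuous in $v$.

**Theorem A.1** (Young measures [6]). *Every sequence of strategies has a convergent subsequence. If $\pi^n\to\pi$ and the integrand $F$ is l.s.c. in $v$, then $\liminf\iint F\,d\pi^n\ge\iint F\,d\pi$.*

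If $F$ is continuous in $v$ and takes values in a separable Hilbert space, the integrals converge in norm. Indeed, $F(s,\mathcal K)$ is compact, so the finite-dimensional projections of $F$ converge to $F$ in $L^1(S;C(\mathcal K))$.

**Theorem A.2** (Purification [6, 17]). *Given a strategy $\pi$ and finitely many real integrands $F_j$, there is a Borel map $v:S\to\mathcal K$ such that $\int_SF_j(s,v(s))\,ds=\iint F_j\,d\pi$ for all $j$.*

**Theorem A.3** (Density of proximal subgradients [14, Chapter 1]). *Let $F$ be l.s.c. and bounded below on a Hilbert space, with values in $\mathbb R\cup\{+\infty\}$. Every neighborhood of a point where $F$ is finite contains a point $\bar w$ with $F(\bar w)<\infty$ such that, for some $\zeta$ and $C$,*

$$
F(w)\ge F(\bar w)+(\zeta,w-\bar w)-C\|w-\bar w\|^2\qquad\text{for all }w .
$$

The inequality is usually stated near $\bar w$. Since $F$ is bounded below, it holds everywhere after $C$ is increased.

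**Theorem A.4** (Measurable selections [12]). *If $\mathcal E$ is a Polish space, the projection on $S$ of a Borel subset of $S\times\mathcal E$ is Lebesgue measurable, and the subset has a measurable selection over it. For every strategy $\pi$, the multifunction $s\mapsto\operatorname{supp}\pi_s$ has a Borel selection.*
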